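\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\mb}{m_{\rm b}}
\newcommand{\mon}{m_{\rm on}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\bias}{{\rm bias}}
\newcommand{\err}{{\rm err}}
\newcommand{\dn}[1]{[\![#1]\!]}
\allowdisplaybreaks

\title{The Quartic Rate of Multiplicative Weights Is Optimal\\ for Online Gaussian Neighborhood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative weights method of Chaturvedi and Scarlett (AISTATS, 2020) estimates the regression weights of a node in a $p$-variate Gaussian graphical model to within $\epsilon$ in every coordinate. Its updates read one sample at a time and maintain $O(p)$ numbers. Its sample bound grows as $\epsilon^{-4}$, whereas $\epsilon^{-2}$ suffices when the data can be stored. We prove that this gap is forced by memory. When $p$ exceeds a sufficiently large power of $1/\epsilon$, every one-pass algorithm with $m$ samples and $s\ge p$ bits needs $ms\ge p\,\epsilon^{-4+o(1)}$, even on well-conditioned models. More generally, we determine the optimal exponents of the accuracy, the $\ell_1$ widths and the conditioning parameter for algorithms with near-linear memory, and we attain them with an averaged form of multiplicative weights. The main tool is a pseudorandomness result: sums of moment-matching vectors plus noise fool read-once programs of any width, provided that their information cost under Gaussian input is small.
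\end{abstract}

\section{Introduction}

In a Gaussian graphical model, the neighbors of a node are the variables that receive a non-zero weight when that node is regressed on all of the others. Many structure learning algorithms therefore treat one node at a time, estimate its weight vector in the $\ell_\infty$ norm, and threshold the result.

Chaturvedi and Scarlett \cite{CS20}, building on the Sparsitron algorithm of Klivans and Meka \cite{KM17}, carried out this estimation online using multiplicative updates. Suppose that the weight vector has $\ell_1$ norm at most $\lambda$, the variances are at most $\nu_{\max}$, and the diagonal of the inverse covariance matrix is at most $\theta_{\max}$. Their bound for $\ell_\infty$ error $\epsilon$ and failure probability $\delta$ is \cite[Sec.~4.3]{CS20}
\begin{equation}
m=O\Big(\frac{\lambda^4\Gamma^2}{\epsilon^4}\log^3\frac p\delta\Big),\qquad \Gamma:=\nu_{\max}\theta_{\max}. \label{eq:CS}
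\end{equation}
The argument for a given node uses no sparsity, and no $\ell_1$ bound on the weights of any other node.

Up to logarithms, \eqref{eq:CS} is the square of the number of samples that a batch estimator needs under the same assumptions. In the analysis, the square arises from converting a prediction guarantee into a coordinate-wise one, so it may look like an artifact of the proof. We show that it is mostly unavoidable. With near-linear memory, $\lambda^4$ can be reduced to $\lambda^2$ and $\log^3$ to $\log$, but no algorithm can improve the exponents in $\lambda^2\Gamma^2/\epsilon^4$. See Section \ref{sec:contrib} and Theorem \ref{thm:main}.

\subsection{Related Work}

{\bf Gaussian graphical models and $\ell_\infty$ estimation.} Without memory constraints, sample complexity bounds for graph recovery and inverse covariance estimation appear in \cite{WWR10,CLZ16,MVL20,KKMM20}, among many others. The batch rate mentioned above follows from the debiasing method of \cite{ZZ14,JM14}. One-pass debiasing has been studied under sparsity assumptions, either with order $p^2$ work per sample \cite{CLTZ20} or with small memory for a coefficient chosen in advance \cite{HLLLH24}. A different quadratic gap in $\ell_\infty$ estimation, between oblivious and adaptive choices of the signal and noise, was found in \cite{CLTZ26}.

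{\bf Memory lower bounds.} The trade-off of Steinhardt and Duchi \cite{SD15} for sparse regression concerns memory below $p$, as does the sparse PCA bound of Garg {\em et al.}~\cite{GHPS26}. Neither restricts an algorithm that keeps one weight per coordinate. Super-linear bounds are known for dense regression at very high accuracy \cite{SSV19}, and for detecting a Gaussian pair whose correlation is at most about $p^{-3}$ \cite{DS18}. Both of these settings have $m\ge p$, while ours has $m\ll p$.

Two results are closer in form to ours. Brown, Bun and Smith \cite{BBS22} obtain trade-offs of the same shape for certain classification tasks. Pensia {\em et al.}~\cite{PGVSV26} show that $\Omega(pk/m^{2/r})$ bits are needed for $k$-sparse non-Gaussian component analysis with $2r-1$ matching moments. Our alternatives are Gaussian and differ from the null in their second moments. This corresponds to $r=1$, where that expression is sub-linear once $m\ge k$. We are not aware of an earlier lower bound that separates linear-memory algorithms from batch algorithms for our problem.

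{\bf Techniques that we build on.} Star-shaped priors are familiar from lower bounds for estimating a single coefficient \cite{RSZZ15,CG17}. Measuring information under the null, so that it adds over independent coordinates, follows \cite{BGMNW16,GHPS26}. Truncating large likelihood ratios is central to \cite{Raz17,GRT18,PGVSV26}.

Sums of moment-matching vectors were used to fool polynomial threshold functions in \cite{Kane11,KM22}, by a hybrid argument applied to a mollified function. Our treatment of matrix products adapts the decomposition of Forbes and Kelley \cite{FK18}, from the ``bounded independence plus noise'' framework of \cite{HLV18}. The result of \cite{FK18} requires a bound on the width of the program. Our main technical step is to replace width by average information cost.

\subsection{Contributions}\label{sec:contrib}

Let $\Lambda\in[\lambda,\infty]$ bound the $\ell_1$ norms of the weight vectors of the {\em other} nodes. In high dimension, we show that the optimal sample complexity with one pass and near-linear memory is
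\[
\frac{\Gamma^2}{\epsilon^2}\min\Big\{\Lambda,\frac\lambda\epsilon\Big\}^2,
\]
up to logarithms and an arbitrarily small loss in the exponent. The two extreme cases are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $\Lambda=\lambda$ & $\Lambda=\infty$\\ \hline
Upper bound of \cite{CS20} & $\lambda^4\Gamma^2/\epsilon^4$ & $\lambda^4\Gamma^2/\epsilon^4$\\
Optimal with near-linear memory (this paper) & $\lambda^2\Gamma^2/\epsilon^2$ & $\lambda^2\Gamma^2/\epsilon^4$\\
Batch upper bound & $\lambda^2\Gamma/\epsilon^2$ & $\lambda^2\Gamma/\epsilon^2$
\end{tabular}
\end{center}
Our lower bound is a trade-off that covers every memory size. It implies that when the last two rows are polynomially separated, attaining the batch rate takes nearly as much memory as storing the data set.

These results concern the single-node guarantee \eqref{eq:CS}, and the related task of detecting a strong neighbor when weak edges may also be present. They do not show that the bound of \cite{CS20} for exact recovery of the whole graph is tight. We return to this distinction in Section \ref{sec:concl}.

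\section{Problem Statement}

Let $X\sim\mathcal N(0,\Theta^{-1})$ take values in $\bbR^p$, with $\Theta=[\theta_{jl}]$, and fix a node $i$. Write $X_{\bar i}=(X_j)_{j\ne i}$ and $w=(-\theta_{ij}/\theta_{ii})_{j\neq i}$. Then $X_i-w\cdot X_{\bar i}$ is independent of $X_{\bar i}$ and has variance $1/\theta_{ii}$. Given independent samples $X^1,\dots,X^m$, an algorithm outputs $\hat w$. Its error probability is the largest value of $\bbP(\|\hat w-w\|_\infty>\epsilon)$ over the following class of models.

{\bf Definitions and assumptions.} The {\em width} of node $j$ is $\lambda_j=\sum_{l\ne j}|\theta_{jl}|/\theta_{jj}$. We consider all models with
\begin{equation}
\lambda_i\le\lambda,\qquad \max_{j\ne i}\lambda_j\le\Lambda,\qquad \max_j{\rm Var}[X_j]\le\nu_{\max},\qquad \max_j\theta_{jj}\le\theta_{\max}. \label{eq:class}
\end{equation}
The four bounds are known to the algorithm. We assume throughout that $1\le\lambda\le\Lambda\le\infty$ with $\lambda$ finite, that $\Gamma=\nu_{\max}\theta_{\max}\ge2$, and that $0<\epsilon\le2^{-10}$. The batch and online rates are
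\begin{equation}
\mb=\frac{\lambda^2\Gamma}{\epsilon^2},\qquad \mon=\frac{\Gamma^2L^2}{\epsilon^2},\qquad\text{where } L=\min\Big\{\Lambda,\frac\lambda\epsilon\Big\}.
\end{equation}
They satisfy $\mb\le\mon\le\mb^2/\lambda^2$, and \eqref{eq:CS} reads $O(\mb^2\log^3(p/\delta))$.

\begin{definition}
An {\em online algorithm with $s$ bits} has states $M_0,\dots,M_m\in\{0,1\}^s$, with $M_0$ fixed. The state $M_t$ is an arbitrary measurable function of $t$, $M_{t-1}$, $X^t$ and fresh randomness. The output is a possibly randomized function of $M_m$.
\end{definition}

Only the memory carried from one sample to the next is counted, and computation is unrestricted. All logarithms are natural, and $g$ always denotes a standard Gaussian vector that is independent of everything else.

\section{Overview of the Construction and the Algorithm}\label{sec:overview}

{\bf The hard instance.} Set
\begin{equation}
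R=\frac\Gamma2,\qquad k=\Big\lfloor\frac{\lambda RL}{256\epsilon}\Big\rfloor,\qquad \rho=\frac{8\epsilon}{\lambda\sqrt R},\qquad \tau=\frac{\lambda}{2k},\qquad N=\Big\lfloor\frac p{4k}\Big\rfloor,
\end{equation}
and suppose that $p\ge4k$. We call the target variable $Y$. Among the other variables, $kN$ are {\em leaf candidates} $Z_{a,l}$, with $a\in[k]$ and $l\in[N]$. The remaining $J\ge p/2$ are {\em hub candidates} $H_1,\dots,H_J$.

Under the null distribution $\bbP_0$, all variables are independent standard Gaussians. Under the alternative $\bbP_1$, we first draw a hub $j^*\in[J]$ and leaves $l_1,\dots,l_k\in[N]$ uniformly and independently, once for the whole stream. Each sample then satisfies
\begin{equation}
Z_{a,l_a}=\xi_a+\tau Y\quad(a\in[k]),\qquad H_{j^*}=\rho\sum_{a=1}^k\xi_a+\sqrt{1-k\rho^2}\,\zeta, \label{eq:planted}
\end{equation}
where $Y$, the $\xi_a$, $\zeta$ and all other candidates are independent standard Gaussians. Under both hypotheses, the observed vector is $X=(\sqrt R\,Y,\sqrt R\,Z,H)$.

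Informally, the difficulty is the following. The hub has weight more than $3\epsilon$ in the regression of $Y$, yet it is marginally independent of $Y$. The leaves can be found through their correlation with $Y$, but this takes about $\tau^{-2}\log p\asymp\mon\log p$ samples. A batch estimator instead uses the larger correlation $\rho$ between the hub and its leaves, which is visible after about $\rho^{-2}\asymp\mb$ samples. To test one hub candidate against all leaf candidates in this way, an online algorithm would hold about $\mb$ bits on that candidate for about $\mb$ steps. With order $p$ candidates, this suggests $ms\gtrsim p\,\mb^2$.

{\bf The algorithm.} The matching upper bound is attained by the exponentiated gradient update \cite{KW97}, which is also the update in Sparsitron. We use $\ell_1$ radius $2\lambda$ in place of $\lambda$, and we average the iterates instead of selecting one on held-out data. Write $(x^t,y^t)=(X^t_{\bar i},X^t_i)$.

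\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm 1.} Set $\ell=\log(4p/\delta)$, $\beta=\nu_{\max}^{-1}\sqrt{\ell/m}$ and $u^0=0$. For $t=1,\dots,m$:
\begin{enumerate}
\item Set $v^t_j=2\lambda\sinh(\beta u^{t-1}_j)\big/\sum_{l}\cosh(\beta u_l^{t-1})$ for each $j$.
\item Set $u^t=u^{t-1}+(y^t-v^t\cdot x^t)x^t$, rounding each entry to the nearest multiple of $\nu_{\max}/m$. Abort if $\|u^t\|_\infty>m\nu_{\max}$.
\item Round each entry of $v^t$ to the nearest multiple of $\epsilon$, and add the result to a running sum.
\end{enumerate}
Return the running sum divided by $m$.
\end{minipage}}
\end{center}

\section{Analysis and Sample Complexity}

The lower bound has three steps. We first reveal $Y$ and all leaf candidates to the algorithm, and show that each $\xi_a$ still has nearly Gaussian low-order moments. We then show that a sum of such vectors looks Gaussian to any program that retains little information about its input. Finally, we divide the memory among the hub candidates.

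The proof uses two integers $D\ge1$ and $q\ge2$, chosen in Section \ref{sec:final}. In the lower bound, $C$ denotes a constant that depends only on $(D,q)$ and may change from line to line.

\subsection{Preliminary Results}

\subsubsection{Properties of the Hard Instance}

\begin{lemma}\label{lem:instance}
We have $k\rho^2\le1/4$, $\rho^2=128/\mb$, $1\le k\le\mb$, and $\tau^2\le\min\{1/16,\,2^{18}/\mon\}$. After a common rescaling of all variables, every model in Section \ref{sec:overview} satisfies \eqref{eq:class}. The null has $w=0$, and every alternative has $\|w\|_\infty>3\epsilon$. If $\Gamma=2$, then the edge between node $i$ and the hub $j$ has normalized strength $|\theta_{ij}|/\sqrt{\theta_{ii}\theta_{jj}}>3\epsilon$, and every covariance matrix has condition number at most $16$.
\end{lemma}
\begin{proof}
The inverse covariance matrix can be read off from \eqref{eq:planted}; see Appendix \ref{app:instance}.
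\end{proof}

\subsubsection{Hermite Expansions and Moment Matching}

For $f:\bbR^m\to\bbR$, let $\bar f=\E f(g)$ and $\|f\|_r=(\E|f(g)|^r)^{1/r}$. Let $f^{=r}$ be the degree-$r$ part of the Hermite expansion of $f$, and let $f^{<q}=\sum_{r<q}f^{=r}$. We use the following standard facts.

\begin{lemma}[{\cite[Ch.~4--5]{Jan97}}]\label{lem:hermite}
Let $\|\phi\|_2<\infty$ and $\alpha\in[0,1]$.
\begin{enumerate}
\item The function $f(z)=\E\phi(\sqrt\alpha\,z+\sqrt{1-\alpha}\,g)$ has $f^{=r}=\alpha^{r/2}\phi^{=r}$.
\item (Hypercontractivity) $\sum_r\alpha^r\|\phi^{=r}\|_2^2\le\|\phi\|_{1+\alpha}^2$.
\item Every polynomial $P$ of degree at most $2q^2$ has $\|P\|_{2q}\le C\|P\|_1$, in any dimension.
\end{enumerate}
\end{lemma}

\begin{definition}
Let $\mathbf h(z)$ be the vector of all orthonormal Hermite polynomials on $\bbR^m$ of degree between $1$ and $2q^2$. For a random vector $\xi\in\bbR^m$ with finite moments of these degrees, $\bias(\xi)$ is the Euclidean norm of $\E\mathbf h(\xi)$. We call $\xi$ a {\em design} if $\bias(\xi)=0$, that is, if $\E P(\xi)=\E P(g)$ for all polynomials of degree at most $2q^2$.
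\end{definition}

The next lemma is a Gaussian counterpart of the fact that almost $k$-wise independent distributions are close to $k$-wise independent ones \cite{AGM03}.

\begin{lemma}\label{lem:design}
The law of $\xi$ is within total variation distance $C\,\bias(\xi)$ of the law of a design.
\end{lemma}
\begin{proof}
For a unit vector $u$, the polynomial $P=u\cdot\mathbf h$ has $\bar P=0$ and $\|P\|_2=1$. By Lemma \ref{lem:hermite}, $\sup P\ge\|P\|_1/2\ge2c_0$ for some $c_0>0$ depending only on $q$. By the separating hyperplane theorem, the convex hull of $\mathbf h(\bbR^m)$ contains every vector of norm $c_0$. Hence, if $\bias(\xi)>0$, there is a finitely supported $\xi'$ with $\E\mathbf h(\xi')=-c_0\E\mathbf h(\xi)/\bias(\xi)$. Replacing $\xi$ by $\xi'$ with probability $\bias(\xi)/(\bias(\xi)+c_0)$ gives a design.
\end{proof}

From now on, $Y$, $Z_{a,l}$, $H_j$ and $\xi_a$ denote the vectors in $\bbR^m$ that list the values of these variables over the stream. Let $\calD=(Y,(Z_{a,l})_{a,l})$, and let $\bbP_0^{\calD}$ and $\bbP_1^{\calD}$ be its laws under the two hypotheses.

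\begin{lemma}\label{lem:leaves}
Under $\bbP_1$, the vectors $\xi_1,\dots,\xi_k$ are conditionally independent given $\calD$. Writing $\bias(\xi_a|\calD)$ for the bias of the conditional law of $\xi_a$, we have
\[
\dtv(\bbP_0^{\calD},\bbP_1^{\calD})+\sum_{a=1}^k\E_1\big[\bias(\xi_a|\calD)\big]\le C\,k\,m^{q^2}N^{-1/2}e^{2m\tau^2}.
\]
\end{lemma}
\begin{proof}
The conditional law of $\xi_a$ is a weighted empirical measure on $N$ points, and we bound its bias by a second moment calculation in Appendix \ref{app:leaves}.
\end{proof}

\subsection{Fooling Programs with Small Information Cost}\label{sec:fool}

A {\em program} consists of a finite state set, an initial state, and row-stochastic matrices $K_t(x_t)$, $t\in[m]$, each depending measurably on a real number $x_t$. On input $x\in\bbR^m$ it generates states $M_0,\dots,M_m$ using these transition matrices. For an interval of integers $I=(t_0,t_1]$, define
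\[
K_I(x)=K_{t_0+1}(x_{t_0+1})\cdots K_{t_1}(x_{t_1}),\qquad \bar K_I=\E K_I(g),\qquad \mathcal I_I={\rm I}(x_I;M_{t_1}\,|\,M_{t_0}),
\]
where the conditional mutual information is computed for standard Gaussian input.

Let $B=\lceil m^{1/D}\rceil$. For $d=0,\dots,D$, the {\em intervals of level $d$} are the non-empty sets $(rB^d,(r+1)B^d]\cap[m]$ with $r$ an integer. We regard the level as part of an interval's identity. The intervals then form a tree $\mathcal T$ with root $[m]$, singletons at level $0$, at most $B$ children per node, and at most $(D+1)m$ nodes.

\begin{lemma}\label{lem:fool}
Let $\xi_1,\dots,\xi_k\in\bbR^m$ be independent with finite moments. Let $\rho>0$ and $b\ge1$ satisfy $k\rho^2\le1/4$ and $\eta:=\rho\sqrt{8(D+1)Bb}\le1$. For any program, let $\pi$ and $\tilde\pi$ be the laws of $M_m$ under the inputs $g$ and $\rho\sum_a\xi_a+\sqrt{1-k\rho^2}\,g$, respectively. Then
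\begin{equation}
\dtv(\pi,\tilde\pi)\le\frac1b\sum_{I\in\mathcal T:\,|I|>b}(\mathcal I_I+1)+C\Big(me^{-b/4}+km\eta^q+\sum_{a=1}^k\bias(\xi_a)\Big). \label{eq:fool}
\end{equation}
\end{lemma}

We would like to replace the $\xi_a$ by Gaussians one at a time. The obstacle is that $\mathcal I_I$ describes only Gaussian input, and only on average. On a hybrid input, the program might notice something and begin to store much more. We therefore construct a surrogate for $K_{[m]}$ whose likelihood ratios are bounded on {\em every} input, and apply the hybrid argument to the surrogate.

{\bf The surrogate.} Split the noise variance as
\[
1-k\rho^2=\sigma_0^2+(D+1)\sigma^2,\qquad \sigma^2=\frac1{4(D+1)},\qquad \sigma_0^2=\frac34-k\rho^2\ge\frac12.
\]
Note that $\eta^2=2Bb\rho^2/\sigma^2$. For $0\le d\le D+1$, let $K_I^{(d)}(y)=\E K_I\big(y+\sqrt{\sigma_0^2+d\sigma^2}\,g\big)$. For $T>0$ define the soft cap $\psi_T(v)=Tv/(T+v)$, and set $\psi_0=0$. On $[0,\infty)$, this function is $1$-Lipschitz and at most $\min\{v,T\}$.

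We define three matrix-valued functions of $y\in\bbR^m$ for each $I\in\mathcal T$, working upwards from level $0$:
\begin{align}
V_I&=\begin{cases}K_I^{(0)}&\text{if $I$ has level $0$},\\ F_{I_1}\cdots F_{I_r}&\text{if $I$ has children $I_1,\dots,I_r$, in order},\end{cases}\\
(\Psi_I)_{\mu\mu'}&=(1-e^{-b})\,\psi_{T}\big((V_I)_{\mu\mu'}\big)+e^{-b}(\bar K_I)_{\mu\mu'},\qquad T=e^b(\bar K_I)_{\mu\mu'},\label{eq:Psi}\\
F_I(y)&=\E\Psi_I(y+\sigma g).
\end{align}
Thus each level multiplies, caps, and then smooths with its own share of the noise. These matrices depend only on $y_I$, are non-negative, and have row sums at most one. Moreover, entrywise,
\begin{equation}
e^{-b}\bar K_I\le\Psi_I(y)\le e^b\bar K_I\qquad\text{for all }y. \label{eq:sandwich}
\end{equation}
Let $f(y)$ be the row of $F_{[m]}(y)$ indexed by the initial state. We write $|\cdot|_1$ for the $\ell_1$ norm of a row and $(\cdot)_+$ for its positive part.

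\begin{lemma}\label{lem:accurate}
In the setting of Lemma \ref{lem:fool},
\begin{align}
\big|\pi-\E f(\rho\sqrt k\,g)\big|_1&\le\frac1b\sum_{I\in\mathcal T:\,|I|>b}(\mathcal I_I+1)+Cme^{-b/4},\label{eq:null}\\
\Big|\Big(\E f\big(\rho\textstyle\sum_a\xi_a\big)-\tilde\pi\Big)_+\Big|_1&\le Cme^{-b}.\label{eq:dom}
\end{align}
\end{lemma}
\begin{proof}
Under Gaussian input, the cap removes mass at most $(\mathcal I_I+1)/b$ on a long interval and exponentially little on a short one. Under any input, only the last term of \eqref{eq:Psi} can add mass. The details are in Appendix \ref{app:accurate}.
\end{proof}

\begin{lemma}\label{lem:smooth}
In the setting of Lemma \ref{lem:fool}, every $y\in\bbR^m$ and every design $\xi$ satisfy
\[
\big|\E f(y+\rho\xi)-\E f(y+\rho g)\big|_1\le Cm\eta^q.
\]
\end{lemma}
\begin{proof}
We show by induction on the level that $F_I(y+\rho\xi)$ is close to a polynomial in $\xi$ of degree less than $q$. Products and caps raise the degree, and the smoothing step, together with \eqref{eq:sandwich}, brings it back down. See Appendix \ref{app:smooth}.
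\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fool}]
By Lemma \ref{lem:design}, we may assume that each $\xi_a$ is a design, at a cost of $C\sum_a\bias(\xi_a)$. Let $f_0=\E f(\rho\sqrt k\,g)$ and $f_1=\E f(\rho\sum_a\xi_a)$. Replace the $\xi_a$ by independent standard Gaussians one at a time, applying Lemma \ref{lem:smooth} conditionally on the other summands. This gives $|f_0-f_1|_1\le Ckm\eta^q$. Since $\pi$ and $\tilde\pi$ are probability vectors,
\[
\dtv(\pi,\tilde\pi)=|(\pi-\tilde\pi)_+|_1\le|\pi-f_0|_1+|f_0-f_1|_1+|(f_1-\tilde\pi)_+|_1,
\]
and Lemma \ref{lem:accurate} bounds the first and last terms.
\end{proof}

\subsection{Memory and Sample Complexity}\label{sec:final}

{\bf Dividing the memory among the hub candidates.} Consider an online algorithm with $s$ bits and error probability at most $1/3$. By Lemma \ref{lem:instance}, the event $\|\hat w\|_\infty>\epsilon$ has probability at most $1/3$ under $\bbP_0$ and at least $2/3$ under $\bbP_1$. The two laws of $M_m$ are therefore at distance at least $1/3$, and in particular $m\geq1$.

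Fix any value of $\calD$ and any $j\in[J]$. We obtain a program by running the algorithm with these values of $Y$ and $Z$, with $H_j$ equal to the program's input, and with the other hub candidates drawn afresh at each step. Let $\mathcal I_I^j$ denote its information terms.

On Gaussian input, this program simulates $\bbP_0(\cdot|\calD)$. Under that law, the vectors $(H_j)_I$, $j\in[J]$, are independent of each other and of $M_{t_0}$. Hence
\begin{equation}
\sum_{j=1}^J\mathcal I_I^j\le{\rm I}\big((H_1)_I,\dots,(H_J)_I\,;\,M_{t_1}\,\big|\,M_{t_0}\big)\le s. \label{eq:sum}
\end{equation}
On the second input in Lemma \ref{lem:fool}, with the $\xi_a$ drawn from their conditional laws given $\calD$, the program simulates $\bbP_1(\cdot|\calD,j^*=j)$.

We now average \eqref{eq:fool} over $j$ and over $\calD\sim\bbP_1^{\calD}$, and add $\dtv(\bbP_0^{\calD},\bbP_1^{\calD})$ to account for the law of $\calD$ under the null. The bound \eqref{eq:sum} holds for every value of $\calD$, and each level contains at most $m/b$ intervals longer than $b$. Using $J\ge p/2$ and Lemma \ref{lem:leaves}, we find that whenever $\eta\le1$,
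\begin{equation}
\frac13\le\frac{2(D+1)\,m}{b^2}\cdot\frac{p+s}p+C\Big(me^{-b/4}+km\eta^q+k\,m^{q^2}N^{-1/2}e^{2m\tau^2}\Big). \label{eq:master}
\end{equation}

{\bf Choosing the parameters.} Given $\gamma\in(0,1)$, set
\[
D=\lceil8/\gamma\rceil,\qquad q=\lceil32/\gamma\rceil,\qquad A=16(q^2+1),\qquad b=\mb^{1-\gamma/2},
\]
and assume that $p\ge\mb^A$. Suppose that, for some $c\le2^{-22}$,
\begin{equation}
m\le c\,\min\Big\{\mon\log p,\ \frac p{p+s}\,\mb^{2-\gamma}\Big\}. \label{eq:suppose}
\end{equation}
Then $m\le\mb^2$, and Lemma \ref{lem:instance} gives the following bounds on the four terms of \eqref{eq:master}.
\begin{itemize}
\item The first term is at most $2(D+1)c$.
\item Since $b\ge\sqrt{\mb}$, we have $me^{-b/4}\le C/\mb$.
\item Since $B\le2\mb^{\gamma/4}$ and $\rho^2=128/\mb$, we have $\eta^2\le C\mb^{-\gamma/4}$. Hence $km\eta^q\le C\mb^{3-\gamma q/8}\le C/\mb$.
\item We have $N\ge\sqrt p$ and $2m\tau^2\le\frac18\log p$. Hence the last term is at most $\mb^{2q^2+1}p^{-1/8}\le1/\mb$.
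\end{itemize}
Finally, $1\le m\le c\,\mb^2$ forces $\mb\ge c^{-1/2}$. If $c$ is small enough in terms of $\gamma$, it follows that $\eta\le1$ and that the right side of \eqref{eq:master} is at most $2(D+1)c+C\sqrt c<1/3$. So \eqref{eq:suppose} is impossible for this $c$.

{\bf Upper bounds.} Let $S$ be the covariance matrix of $X_{\bar i}$. The larger radius in Algorithm 1 keeps $\|u^t\|_\infty$ small, which bounds $\|S(\bar v-w)\|_\infty$ for the average iterate $\bar v$. This can be converted to a bound on $\|\bar v-w\|_\infty$ in two ways, one for each term in the definition of $L$. Appendix \ref{app:upper} gives the details, together with the standard debiasing argument for the batch rate. Combining these with the lower bound gives our main result.

\begin{theorem}\label{thm:main}
The following hold for the class \eqref{eq:class}.
\begin{enumerate}
\item For every $\gamma\in(0,1)$ there are $c,A>0$, depending only on $\gamma$, with the following property. If $p\ge\mb^A$, then every online algorithm with $s$ bits and error probability at most $1/3$ has
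\[
m\ge c\,\min\Big\{\mon\log p,\ \frac p{p+s}\,\mb^{2-\gamma}\Big\}.
\]
\item Algorithm 1 has error probability at most $\delta$ with $m=O(\mon\log(p/\delta))$ samples. It uses $O(p\log m)$ bits and $O(p)$ operations per sample.
\item Without a memory constraint, $m=O(\mb\log(p/\delta))$ samples suffice, in polynomial time.
\end{enumerate}
\end{theorem}

To compare the three parts, take $\log\log p\ll\log\mb\ll\log p$, so that $\gamma$ may be arbitrarily small and factors of $\log p$ are of lower order. With $s=p\,{\rm polylog}(p)$, the optimal sample complexity is then $\mon^{1+o(1)}$. If also $\mon\le\mb^{2-\Omega(1)}$, it is $\Theta(\mon\log p)$.

For $\Lambda=\infty$, the bound \eqref{eq:CS} is thus optimal apart from a factor $\lambda^2\mb^{o(1)}$. For $\Lambda=\lambda$, the dependence on $\epsilon$ improves to $\epsilon^{-2}$, but the factor $\Gamma^2$ remains necessary. The conclusion of \cite{CS20} raises the possibility of avoiding $\nu_{\max}$ and $\theta_{\max}$. For weight estimation with near-linear memory, even their exponent cannot be lowered.

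{\bf Detecting a strong neighbor.} The proof of the lower bound only used the ability to distinguish $\bbP_0$ from $\bbP_1$. Take $\lambda=1$, $\Lambda=\infty$, $\Gamma=2$ and $\epsilon=\kappa$, with $p\ge(2/\kappa^2)^A$. By Lemma \ref{lem:instance}, deciding whether a node of width at most one is isolated or has an edge of normalized strength at least $\kappa$ requires
\[
m\,(p+s)\ge c\,p\,\kappa^{-4+2\gamma},
\]
even if the condition number is at most $16$. In contrast, $O(\kappa^{-2}\log p)$ stored samples suffice for this task.

{\bf Memory needed for the batch rate.} In the regime above, suppose that $\mon\ge\mb^{1+\Omega(1)}$. Any online algorithm using $\mb^{1+o(1)}$ samples then needs $s\ge p\,\mb^{1-o(1)}$ bits. Up to the $o(1)$ terms, this is the number of entries in the whole data set.

\section{Conclusion}\label{sec:concl}

We have determined the exponents in the sample complexity of estimating a Gaussian neighborhood in one pass with near-linear memory. Multiplicative weights attains them, and its quartic dependence on the accuracy is necessary when the widths of the other nodes are unrestricted.

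Several questions remain open. First, the edges between $Y$ and the leaves are weak, so our instance does not settle exact neighborhood recovery when {\em every} edge has strength at least $\kappa$. Second, our bound applies to each node's computation separately. A whole-graph algorithm that pools the memory of all $p$ nodes can keep the sample covariance matrix, and is not constrained by it. Third, the lower bound loses a factor $\mb^\gamma$ and needs $p\ge\mb^{O(1/\gamma^2)}$. Finally, we match the trade-off only near $s=p$ and $s=p\,\mb$, and we do not know whether it is attainable in between or whether it extends to several passes.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma \ref{lem:instance} (Properties of the Hard Instance)}\label{app:instance}

Since $L\ge\lambda$, $R\ge1$ and $\epsilon\le2^{-10}$, the number $\lambda RL/(256\epsilon)$ is at least $4\lambda^2$, and $k$ is at least half of it. Therefore
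\[
\tau\le\frac14,\qquad \tau\le\frac{512\epsilon}{\Gamma L},\qquad k\tau^2=\frac{\lambda^2}{4k}\le\frac18.
\]
The upper bound $k\le\lambda RL/(256\epsilon)$ and the definitions give
\[
k\rho^2\le\frac{L\epsilon}{4\lambda}\le\frac14,\qquad \frac{k\rho}{\sqrt R}\le\frac L{32},\qquad k\rho\tau\sqrt R=4\epsilon,\qquad \rho^2=\frac{128}{\mb}.
\]
These imply the first sentence of the lemma.

A common rescaling changes neither the weights nor $\Gamma$, so we may take $\theta_{\max}=4/3$ and $\nu_{\max}=3R/2$. The null model then satisfies \eqref{eq:class}, and in the alternative we only need to check the planted variables.

Consider one sample, and write $Z_a=Z_{a,l_a}$, $H=H_{j^*}$ and $\vartheta=1/(1-k\rho^2)\in[1,4/3]$. The density of the planted variables is proportional to $e^{-\mathcal Q/2}$, where
\[
\mathcal Q=Y^2+\sum_a(Z_a-\tau Y)^2+\vartheta\Big(H-\rho\sum_aZ_a+k\rho\tau Y\Big)^2.
\]
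Using $1+\vartheta k\rho^2=\vartheta$, and scaling $Y$ and $Z$ by $\sqrt R$, we obtain the following entries of $\Theta$ (with $a\ne a'$):
\begin{align*}
\theta_{YY}&=\frac{1+\vartheta k\tau^2}R,&\theta_{Z_aZ_a}&=\frac{1+\vartheta\rho^2}R,&\theta_{HH}&=\vartheta,&&\\
\theta_{YZ_a}&=-\frac{\vartheta\tau}R,&\theta_{Z_aZ_{a'}}&=\frac{\vartheta\rho^2}R,&\theta_{HZ_a}&=-\frac{\vartheta\rho}{\sqrt R},&\theta_{YH}&=\frac{\vartheta k\rho\tau}{\sqrt R}.
\end{align*}
The diagonal entries are at most $4/3$, and the variances are at most $R(1+\tau^2)\le3R/2$. The widths satisfy
\[
\lambda_Y\le\vartheta\Big(\frac\lambda2+4\epsilon\Big)\le\lambda,\qquad \lambda_{Z_a}\le\vartheta\big(\tau+\rho\sqrt R+k\rho^2\big)\le1,\qquad \lambda_H=\frac{k\rho(1+\tau)}{\sqrt R}\le L\le\Lambda.
\]
The weight of the hub has absolute value $4\epsilon/(\vartheta^{-1}+k\tau^2)\ge32\epsilon/9>3\epsilon$.

If $\Gamma=2$, then $R=1$, and the normalized strength of the edge $(Y,H)$ is $4\epsilon/\sqrt{\vartheta^{-1}+k\tau^2}>3\epsilon$. The linear map $(Y,\xi,\zeta)\mapsto(Y,Z,H)$ differs from the identity by two blocks that share no row or column. One is a column of norm $\tau\sqrt k\le1/\sqrt8$. The other is a row of norm at most $\big(\frac14+(1-\sqrt{3/4})^2\big)^{1/2}<0.6$. The singular values of the map therefore lie in $[0.4,1.6]$, so the covariance matrix has condition number at most $16$. \qed

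\section{Proof of Lemma \ref{lem:leaves} (Conditional Moments of the Leaves)}\label{app:leaves}

In this appendix, $|\cdot|$ is the Euclidean norm. Condition on $Y$, which has the same law under both hypotheses. Under $\bbP_1$, the pairs $(l_a,(Z_{a,l})_{l\in[N]})$ are then independent over $a$. Since $\xi_a=Z_{a,l_a}-\tau Y$, this gives the conditional independence.

Fix $a$. Let $\calL_l=\exp(\tau Y\cdot Z_{a,l}-\tau^2|Y|^2/2)$ be the density of $\mathcal N(\tau Y,\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$ at $Z_{a,l}$. The likelihood ratio of group $a$ is $\bar{\calL}=\frac1N\sum_l\calL_l$, and
\begin{equation}
\E_0\big[\,|\bar{\calL}-1|\,\big|\,Y\big]\le N^{-1/2}\,\E_0[\calL_1^2|Y]^{1/2}=N^{-1/2}e^{\tau^2|Y|^2/2}. \label{eq:tvgroup}
\end{equation}
The posterior probability of $l_a=l$ is $\calL_l/(N\bar{\calL})$. Changing measure gives
\[
\E_1\big[\bias(\xi_a|\calD)\,\big|\,Y\big]=\E_0\Big[\,\Big|\frac1N\sum_{l=1}^N\calL_l\,\mathbf h(Z_{a,l}-\tau Y)\Big|\ \Big|\ Y\Big].
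\]
Under $\bbP_0$ and given $Y$, the summands are i.i.d.\ with mean $\E\mathbf h(g)=0$. For each coordinate $h$ of $\mathbf h$, the Cauchy--Schwarz inequality and Lemma \ref{lem:hermite} give
\[
\E_0\big[\calL_1^2\,h(Z_{a,1}-\tau Y)^2\,\big|\,Y\big]=\E_g\big[e^{\tau Y\cdot g+\tau^2|Y|^2/2}h(g)^2\big]\le e^{3\tau^2|Y|^2/2}\|h\|_4^2\le Ce^{3\tau^2|Y|^2/2}.
\]
There are at most $(m+1)^{2q^2}$ coordinates, so
\begin{equation}
\E_1\big[\bias(\xi_a|\calD)\,\big|\,Y\big]\le Cm^{q^2}N^{-1/2}e^{\tau^2|Y|^2}. \label{eq:biasgroup}
\end{equation}
Total variation is subadditive over independent components. We may thus sum \eqref{eq:tvgroup} and \eqref{eq:biasgroup} over $a$, and finish by using $\E e^{\tau^2|Y|^2}=(1-2\tau^2)^{-m/2}\le e^{2m\tau^2}$. \qed

\section{Proof of Lemma \ref{lem:accurate} (Accuracy of the Surrogate)}\label{app:accurate}

Let $I$ have level $d\ge1$ and children $I_1,\dots,I_r$. The children involve disjoint coordinates, so $K_I^{(d)}=K^{(d)}_{I_1}\cdots K^{(d)}_{I_r}$, and hence
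\begin{equation}
V_I-K_I^{(d)}=\sum_{j=1}^rK^{(d)}_{I_1}\cdots K^{(d)}_{I_{j-1}}\big(F_{I_j}-K^{(d)}_{I_j}\big)F_{I_{j+1}}\cdots F_{I_r}. \label{eq:tele}
\end{equation}
At level $d=0$, the left side is zero by definition.

{\bf Proof of \eqref{eq:dom}.} Let $n_I$ be the number of nodes in the subtree rooted at an interval $I$ of level $d$. We claim that at every point $y$, the positive part of each row of $F_I-K_I^{(d+1)}$ has mass at most $n_Ie^{-b}$.

The outer factors in \eqref{eq:tele} are non-negative with row sums at most one. By induction, the positive part of each row of $V_I-K_I^{(d)}$ thus has mass at most $(n_I-1)e^{-b}$. Next, $\Psi_I\le V_I+e^{-b}\bar K_I$, which adds at most $e^{-b}$. Averaging over the noise $\sigma g$ preserves the bound by convexity, and this proves the claim. Since $\tilde\pi$ is the row of $\E K^{(D+1)}_{[m]}(\rho\sum_a\xi_a)$ indexed by the initial state, \eqref{eq:dom} follows.

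{\bf Proof of \eqref{eq:null}.} Let $x^{(d)}\in\bbR^m$ have i.i.d.\ centered Gaussian entries of variance $1-\sigma_0^2-d\sigma^2$. Then $\E K_I^{(d)}(x^{(d)})=\bar K_I$, and $x^{(D+1)}$ has the law of $\rho\sqrt k\,g$. For $I=(t_0,t_1]$ and a matrix $G$, let $|G|_I=\sum_{\mu,\mu'}\bbP(M_{t_0}=\mu)|G_{\mu\mu'}|$, with the probability taken under standard Gaussian input. For $I$ of level $d$, define
\[
\Delta_I=\E\big|(F_I-K_I^{(d+1)})(x^{(d+1)})\big|_I,\qquad c_I=\E\big|\big(K_I^{(d)}-\psi(K_I^{(d)})\big)(x^{(d)})\big|_I,
\]
where $\psi$ acts entrywise with the thresholds in \eqref{eq:Psi}. The left side of \eqref{eq:null} is at most $\Delta_{[m]}$.

By Jensen's inequality and the Lipschitz property of $\psi$,
\[
\Delta_I\le\E\big|(\Psi_I-K_I^{(d)})(x^{(d)})\big|_I\le2e^{-b}+\E\big|(V_I-K_I^{(d)})(x^{(d)})\big|_I+c_I.
\]
Consider the $j$-th term of \eqref{eq:tele} at the point $x^{(d)}$. The factors on the right do not increase the $\ell_1$ norm of a row. The factors on the left are independent of the middle one, and their expectation carries the law of $M_{t_0}$ to the law of the state at the start of $I_j$. This term therefore contributes at most $\Delta_{I_j}$. Summing over the tree gives
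\begin{equation}
\Delta_{[m]}\le\sum_{I\in\mathcal T}(c_I+2e^{-b}). \label{eq:treesum}
\end{equation}

To bound $c_I$, run the program on the standard Gaussian input $x=x^{(d)}+\sqrt{\sigma_0^2+d\sigma^2}\,g$, and let
\[
\calL=\frac{K_I^{(d)}(x^{(d)})_{M_{t_0}M_{t_1}}}{(\bar K_I)_{M_{t_0}M_{t_1}}}.
\]
Given $M_{t_0}$, this is the density of the joint law of $(x^{(d)}_I,M_{t_1})$ with respect to the product of its marginals. From $v-\psi_T(v)=v^2/(T+v)$, we get
\[
c_I=\E\Big[\frac{\calL}{e^b+\calL}\Big]\le\E\min\{1,e^{-b}\calL\}.
\]

{\em Long intervals.} By concavity of the logarithm, $\min\{1,e^{-b}v\}\le\log(1+v)/b$ for $v\ge0$. Also, $\log(1+\calL)\le\log\calL+1/\calL$ and $\E[1/\calL]\le1$. By data processing, $\E\log\calL={\rm I}(x_I^{(d)};M_{t_1}|M_{t_0})\le\mathcal I_I$. Hence $c_I\le(\mathcal I_I+1)/b$.

{\em Short intervals.} By data processing for the $\chi^2$ divergence, $\E\calL$ is at most one plus the $\chi^2$ divergence between the joint law of $(x_I^{(d)},x_I)$ and the product of its marginals. For a bivariate Gaussian with squared correlation $\alpha$, one plus this divergence is $1/(1-\alpha)$. Here there are $|I|$ independent pairs, each with $\alpha=1-\sigma_0^2-d\sigma^2\le1/2$. If $|I|\le b$, it follows that $c_I\le e^{-b}2^{|I|}\le e^{-b/4}$.

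Substituting these two bounds into \eqref{eq:treesum} proves \eqref{eq:null}. \qed

\section{Proof of Lemma \ref{lem:smooth} (Designs Fool the Surrogate)}\label{app:smooth}

For a base point $y$, write $F_I^y(\xi)=F_I(y+\rho\xi)$, and define $V_I^y$ and $\Psi^y_I$ in the same way. Hermite truncation is applied to rows and matrices entrywise. For a scalar function $v$ and a row-valued function $u=(u_\mu)$, put
\[
\|v\|_*=\Big(\sum_{r\ge0}\eta^{-2r}\|v^{=r}\|_2^2\Big)^{1/2},\qquad \dn{u}=\sup_{\xi\text{ a design}}\ \sum_\mu\E|u_\mu(\xi)|.
\]
Let $\err_d$ be the supremum of $\dn{u-u^{<q}}$ over all intervals $I$ of level $d$, all $y$, and all rows $u$ of $F_I^y$. We will prove that
\begin{equation}
\err_0\le C\eta^q,\qquad \err_d\le CB(\err_{d-1}+\eta^q)\quad(1\le d\le D). \label{eq:rec}
\end{equation}
Since $B^D\le2^Dm$, this gives $\err_D\le Cm\eta^q$. The lemma follows, because $\E u^{<q}(\xi)=\E u(g)$ for every design $\xi$.

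{\bf Step 1: Entries have small relative fluctuations.} Let $v$ be an entry of $F_I^y$, and let $\phi(z)$ be the same entry of $\Psi_I(y+\sqrt{\rho^2+\sigma^2}\,z)$. By Lemma \ref{lem:hermite}, $v^{=r}=\alpha^{r/2}\phi^{=r}$ with $\alpha=\rho^2/(\rho^2+\sigma^2)$. We have $\alpha/\eta^2\le\alpha':=1/(2Bb)$, and \eqref{eq:sandwich} gives $0\le\phi\le e^{2b}\bar\phi$. Hypercontractivity now yields
\[
\|v\|_*\le\|\phi\|_{1+\alpha'}\le e^{2b\alpha'}\bar\phi=e^{1/B}\bar v.
\]
Both $\|\cdot\|_*$ and the mean are multiplicative for functions of disjoint sets of variables. Let $I_1,\dots,I_r$ be the children of an interval, and let $j\le r\le B$. By the triangle inequality over the intermediate states, every entry $v$ of $F^y_{I_1}\cdots F^y_{I_j}$ satisfies $\|v\|_*\le e\bar v$.

For such an entry, and for any entry of $F_I^y$, write $v^{<q}=\bar v(1+z)$. Here $z$ is a polynomial of degree less than $q$ with $\|z\|_2\le e\eta$, and we take $z=0$ if $\bar v=0$. Then
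\begin{equation}
\|v\|_2\le e\bar v,\qquad \|v-v^{<q}\|_2\le e\eta^q\bar v,\qquad \E z(\xi)^{2q}\le C\eta^{2q}\ \text{ for every design }\xi. \label{eq:fluct}
\end{equation}
The last bound uses $\deg z^{2q}\le2q^2$ and the third part of Lemma \ref{lem:hermite}. Recall also that the means $\bar v$ sum to at most one along each row.

{\bf Step 2: Reducing the degree.} Let $u$ be a row of $F_I^y$, and let $P$ be any row of polynomials of degree at most $q^2$. We claim that
\begin{equation}
\dn{u-u^{<q}}\le C\big(\dn{u-P}+\eta^q\big). \label{eq:reduce}
\end{equation}
The square of $P_\mu-u_\mu^{<q}$ has the same expectation under any design as under $g$. Lemma \ref{lem:hermite} therefore gives
\[
\dn{P-u^{<q}}\le\sum_\mu\|P_\mu-u_\mu^{<q}\|_2\le C\sum_\mu\|P_\mu-u_\mu^{<q}\|_1\le C\Big(\dn{u-P}+\sum_\mu\|u_\mu-u_\mu^{<q}\|_2\Big),
\]
where the last step uses the fact that $g$ is itself a design. Now \eqref{eq:fluct} and the triangle inequality give \eqref{eq:reduce}.

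{\bf Step 3: Level zero.} If $I=\{t\}$ has level $0$, then $F_I$ is the convolution of $\Psi_I$ with the one-dimensional Gaussian density $\varphi_\sigma$ of variance $\sigma^2$. At every point, each row of the $q$-th derivative of $F_I$ has $\ell_1$ norm at most $\int|\varphi_\sigma^{(q)}|\le C\sigma^{-q}$. By Taylor's theorem with integral remainder, a row of $F_I^y(\xi)$ is within $C(\rho/\sigma)^q|\xi_t|^q$, in $\ell_1$ norm, of a row of polynomials of degree less than $q$. Since $\rho/\sigma\le\eta$, and $\E|\xi_t|^q\le C$ for designs, \eqref{eq:reduce} gives $\err_0\le C\eta^q$.

{\bf Step 4: Products.} Let $I$ have level $d\ge1$ and children $I_1,\dots,I_r$. Fix a starting state, and let $u^j$ be the corresponding row of $F^y_{I_1}\cdots F^y_{I_j}$. The row $u^0$ is constant.

Fix $j\ge1$, and abbreviate $u=u^{j-1}$, $F=F^y_{I_j}$ and $W=u^{<q}$, so that $W_\mu=\bar u_\mu(1+z_\mu)$. Let $W'_\mu=W_\mu\mathbf 1\{|z_\mu|\le1\}$. Pointwise,
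\begin{equation}
0\le W'_\mu\le2\bar u_\mu,\qquad |W_\mu-W'_\mu|\le2\bar u_\mu|z_\mu|^q. \label{eq:clip}
\end{equation}
Since $u^j=uF$, we can write
\[
u^j-(u^j)^{<q}=(u-W)F+W'(F-F^{<q})+(W-W')(F-F^{<q})+\big(WF^{<q}-(u^j)^{<q}\big).
\]
We bound $\dn{\cdot}$ for the four terms in turn.
\begin{enumerate}
\item The first is at most $\dn{u-u^{<q}}$, because $F$ is non-negative with row sums at most one at every point.
\item The second is at most $2\sum_\mu\bar u_\mu\,\err_{d-1}\le2\,\err_{d-1}$, by \eqref{eq:clip}.
\item For the third, fix a design $\xi$. By \eqref{eq:clip}, the Cauchy--Schwarz inequality and \eqref{eq:fluct}, the expected $\ell_1$ norm is at most
\[
\sum_\mu2\bar u_\mu\big(\E z_\mu(\xi)^{2q}\big)^{1/2}\Big(1+\sum_{\mu'}\|F^{<q}_{\mu\mu'}\|_2\Big)\le C\eta^q.
\]
\item For the fourth, note that $u$ and $F$ depend on disjoint blocks of variables. Thus $WF^{<q}$ is the orthogonal projection of $u^j$ onto the span of the Hermite polynomials that have degree less than $q$ in each block. These include all Hermite polynomials of total degree less than $q$ in the two blocks. Hence the Hermite expansion of $WF^{<q}-(u^j)^{<q}$ consists of a subset of the terms of $u^j-(u^j)^{<q}$. Its degree is less than $2q$, so its entries have the same second moments under every design. By \eqref{eq:fluct}, it contributes at most $\sum_\mu\|u^j_\mu-(u^j_\mu)^{<q}\|_2\le e\eta^q$.
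\end{enumerate}
Summing over $j$, every row $u$ of $V_I^y$ satisfies
\begin{equation}
\dn{u-u^{<q}}\le B\big(2\,\err_{d-1}+C\eta^q\big). \label{eq:product}
\end{equation}

{\bf Step 5: The cap.} Let $v$ be an entry of $V_I^y$, with $v^{<q}=\bar v(1+z)$, and let $T$ be its threshold in \eqref{eq:Psi}. If $T=0$ or $\bar v=0$, then $\psi_T(v)$ vanishes identically, since $v$ is continuous and non-negative. In that case we approximate it by zero.

Otherwise, define $G(t)=\psi_T\big(\bar v(1+t)_+\big)$ for $t\in\bbR$, and let $G_q$ be its Taylor polynomial of degree $q-1$ at zero. For $r\ge1$ and $x>0$,
\[
|\psi_T^{(r)}(x)|=\frac{r!\,T^2}{(T+x)^{r+1}}\le r!\,x^{1-r}.
\]
Hence $|G^{(r)}(t)|\le C\bar v$ for $|t|\le1/2$ and $0\le r\le q$. In particular, the coefficients of $G_q$ are at most $C\bar v$ in absolute value, and
\[
|G(t)-G_q(t)|\le C\bar v|t|^q\qquad\text{for all }t\in\bbR.
\]
For $|t|\le1/2$ this is Taylor's theorem. For $|t|>1/2$, both $|G(t)|\le\bar v(1+|t|)$ and $|G_q(t)|$ are at most $C\bar v|t|^q$. Since $\psi_T$ is $1$-Lipschitz and $v\ge0$, we obtain the pointwise bound
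\[
|\psi_T(v)-G_q(z)|\le|v-v^{<q}|+C\bar v|z|^q.
\]
The function $G_q(z)$ is a polynomial in $\xi$ of degree at most $q^2$. Now sum over a row and use \eqref{eq:Psi}, \eqref{eq:fluct} and \eqref{eq:product}. Each row of $\Psi_I^y$ is within $CB(\err_{d-1}+\eta^q)$, in $\dn{\cdot}$, of a row $P^y$ of polynomials of degree at most $q^2$.

{\bf Step 6: Smoothing.} The last bound is uniform in $y$. The coefficients of $P^y$ are measurable and bounded in $y$, because $\bar v\le1$ and $\|z\|_2\le e$. Since $F_I^y=\E\Psi_I^{y+\sigma g}$, Jensen's inequality shows that the corresponding row of $F^y_I$ is within the same distance of $\E P^{y+\sigma g}$. This is again a row of polynomials of degree at most $q^2$. Applying \eqref{eq:reduce} completes the proof of \eqref{eq:rec}. \qed

\section{Proofs of the Upper Bounds in Theorem \ref{thm:main}}\label{app:upper}

In this appendix, $C$ denotes an absolute constant. We write $\nu=\nu_{\max}$, $\theta=\theta_{\max}$ and $\ell=\log(4p/\delta)$, and $S$ is the covariance matrix of $X_{\bar i}$. The Schur complement formula gives $(S^{-1})_{jl}=\theta_{jl}+\theta_{ji}w_l$. Since $\theta_{ji}w_j\le0$ and $|\theta_{ji}|\le\theta$,
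\begin{equation}
(S^{-1})_{jj}\le\theta,\qquad \sum_l|(S^{-1})_{jl}|\le\theta(1+\Lambda+\lambda)\le3\theta\Lambda. \label{eq:schur}
\end{equation}

\subsection{The Online Algorithm}

Let $m=\lceil C_0\,\mon\ell\rceil$ for a large absolute constant $C_0$. Then $\beta\lambda\nu=\lambda\sqrt{\ell/m}\le C_0^{-1/2}$. Each stored number takes at most ${\rm poly}(m)$ values, which gives the memory bound.

Let $r^t=(y^t-v^t\cdot x^t)x^t$ and $\varepsilon_t=(v^t-w)^\top S(v^t-w)$, and let $\E_{t-1}$ condition on the first $t-1$ samples. We analyze the iteration without the abort rule, and show below that the rule is not triggered. Since $\|v^t\|_1\le2\lambda$, we have $\varepsilon_t\le9\lambda^2\nu$.

Suppose that $G_1$ and $G_2$ are centered and jointly Gaussian, with standard deviations $\sigma_1$ and $\sigma_2$ satisfying $\sigma_1\sigma_2\le1/4$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives $\E e^{G_1G_2}\le1+\E[G_1G_2]+C\sigma_1^2\sigma_2^2$. Given the past, $y^t-v^t\cdot x^t$ has variance at most $\nu+\varepsilon_t\le10\lambda^2\nu$. Therefore, for every fixed $a$ with $\|a\|_1\le3/2$,
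\begin{equation}
\E_{t-1}e^{\beta a\cdot r^t}\le1+\beta a^\top S(w-v^t)+C\beta^2\nu(\nu+\varepsilon_t). \label{eq:mgf}
\end{equation}

{\bf A potential function.} Let $\mathcal E=\{\pm e_j\}$ be the set of signed basis vectors, and define
\[
\Phi_t=\sum_{a\in\mathcal E}\exp\Big(\beta\Big(a-\frac w{2\lambda}\Big)\cdot u^t\Big).
\]
Because $\|w\|_1\le\lambda$, we have $\Phi_t\ge\exp(\beta\|u^t\|_\infty/2)$. The terms of $\Phi_{t-1}$, once normalized, form a distribution on $\mathcal E$ with mean $v^t/(2\lambda)$. Rounding changes $\Phi_t$ by a factor of at most $e^{\beta\nu/m}\le e^{\ell/m}$. Averaging \eqref{eq:mgf} over this distribution thus gives
\[
\E_{t-1}\Phi_t\le e^{\ell/m}\,\Phi_{t-1}\Big(1-\frac{\beta\varepsilon_t}{2\lambda}+C\beta^2\nu(\nu+\varepsilon_t)\Big)\le\Phi_{t-1}\exp\Big(-\frac{\beta\varepsilon_t}{4\lambda}+\frac{C\ell}m\Big),
\]
where the last step holds for large $C_0$.

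It follows that $\Phi_t\exp\big(\frac\beta{4\lambda}\sum_{t'\le t}\varepsilon_{t'}-C\ell t/m\big)$ is a non-negative supermartingale starting below $2p$. By the maximal inequality, it stays below $e^\ell$ with probability at least $1-\delta/2$. On this event,
\begin{equation}
\max_{t\le m}\|u^t\|_\infty\le\frac{C\ell}\beta=C\nu\sqrt{m\ell},\qquad \beta\sum_{t=1}^m\varepsilon_t\le C\lambda\ell. \label{eq:dual}
\end{equation}
In particular, the algorithm does not abort if $C_0$ is large.

{\bf The average iterate.} Let $\bar v=\frac1m\sum_tv^t$. By \eqref{eq:mgf}, for each $a\in\mathcal E$, the variable
\[
\exp\Big(\sum_{t=1}^m\big[\beta a\cdot\big(r^t-S(w-v^t)\big)-C\beta^2\nu(\nu+\varepsilon_t)\big]\Big)
\]
has mean at most one. With probability at least $1-\delta/2$, all of these variables are at most $e^\ell$. Combining this with \eqref{eq:dual} and $\beta\lambda\nu\le1$ gives $\|\sum_tr^t-mS(w-\bar v)\|_\infty\le C\ell/\beta$. The accumulated rounding error satisfies $\|u^m-\sum_tr^t\|_\infty\le\nu$. Hence, with probability at least $1-\delta$, the vector $\Delta=\bar v-w$ satisfies
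\[
\|S\Delta\|_\infty\le C\nu\sqrt{\ell/m}\le\frac{\epsilon}{12\theta L}.
\]

{\bf An $\ell_\infty$ bound.} If $L=\Lambda$, then \eqref{eq:schur} gives $\|\Delta\|_\infty\le3\theta\Lambda\|S\Delta\|_\infty\le\epsilon/4$. If $L=\lambda/\epsilon$, we pass through the prediction risk, as in \cite{CS20}. By the Cauchy--Schwarz inequality and $\|\Delta\|_1\le3\lambda$,
\[
\Delta_j^2\le(S^{-1})_{jj}\,\Delta^\top S\Delta\le3\theta\lambda\|S\Delta\|_\infty\le\epsilon^2/4.
\]
In both cases $\|\Delta\|_\infty\le\epsilon/2$. The output differs from $\bar v$ by at most $\epsilon/2$ in each entry, which proves the second part of the theorem. \qed

\subsection{The Batch Estimator}

This is the construction of \cite{ZZ14,JM14} with a pilot estimate of zero, included for completeness. Let $\mathbf X$ have rows $x^t$, let $\mathbf y=(y^t)_{t\le m}$, and assume $m\ge C\ell$. For each $j$, use $\mathbf X$ alone to find $a\in\bbR^m$ with
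\[
\|a\|_2^2\le2\theta m,\qquad \big\|\mathbf X^\top a/m-e_j\big\|_\infty\le C\sqrt{\Gamma\ell/m},
\]
and output $\hat w_j=a\cdot\mathbf y/m$. This is a convex feasibility problem. By \eqref{eq:schur}, Bernstein's inequality and a union bound, $a=\mathbf XS^{-1}e_j$ is feasible for every $j$ with probability at least $1-\delta/2$. We have
\[
\hat w_j-w_j=\big(\mathbf X^\top a/m-e_j\big)\cdot w+a\cdot(\mathbf y-\mathbf Xw)/m.
\]
The first term is at most $C\lambda\sqrt{\Gamma\ell/m}$ in absolute value. Given $\mathbf X$, the second is a centered Gaussian with variance at most $2\Gamma/m$. Thus $\|\hat w-w\|_\infty\le C\lambda\sqrt{\Gamma\ell/m}$ with probability at least $1-\delta$, which proves the third part. \qed

\end{document}
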